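\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\drank}{d_{\mathrm{rank}}}
\newcommand{\dsparse}{d_{\mathrm{sparse}}}

\begin{document}

\title{The optimal dimension of compressed low-rank quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum models describe users by density matrices and items by measurements. Stark and Harrow showed that a $D$-dimensional model with $J$ states and outcomes can be compressed to dimension $\mathcal{O}(\eps^{-2}\ln(JD))$ with additive error $\eps$, provided that all outcomes of each item but one have constant total rank. This theorem underlies the compression results in Stark's work on quantum-inspired recommender systems. We determine how far it can be improved. For items of rank $k$, the optimal worst-case dimension is
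\[
\Theta\bigl(k/\eps+\sqrt{k\ln J}/\eps^{3/2}\bigr).
\]
The \emph{upper bound} holds for all parameters and is attained by a simple random construction. The \emph{lower bound} holds for $\eps\le10^{-3}$ and $J\ge(k/\eps)^{40}$, and it applies to every method of compression. If the model to be compressed is a $k$-sparse probabilistic model, the exponent $3/2$ drops to $1$. This is again optimal when, in addition, $\ln J\ge k/\eps^2$. As a consequence we obtain the one-way quantum communication complexity of $b$-bit Equality up to an additive constant, for errors between $\sqrt{2/b}$ and $10^{-3}$.
\end{abstract}

%%%%%
\section{Introduction}

The cost of storing and fitting a recommender system grows with the dimension of its user and item representations. Stark~\cite{stark} proposed to take these representations from quantum theory, and argued that \emph{quantum models} keep much of the interpretability of probabilistic models in a far smaller dimension. In particular, he showed that pseudo-sparse normalized nonnegative models (NNMs) can be compressed into quantum models.

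That result is derived from a compression theorem of Stark and Harrow~\cite{sh}, which is restated as Theorem~5 of~\cite{stark}. Take a $D$-dimensional quantum model with $J$ states and outcomes. Assume that, after one outcome of each item is set aside, the remaining outcomes have total rank at most $k$. For constant $k$, all probabilities can then be reproduced within $\eps$ in dimension $\mathcal{O}(\eps^{-2}\ln(JD))$. This bound has the form of the Johnson--Lindenstrauss lemma~\cite{jl}, which is optimal for vectors~\cite{ln}. We show that quantum models obey a different law.

\begin{itemize}
\item Dimension $\mathcal{O}(k/\eps+\sqrt{k\ln J}/\eps^{3/2})$ always suffices (section~\ref{sec:rank}). This improves the dependence on each of $J$, $k$ and $\eps$, and removes the dependence on $D$. If the number of outcomes is bounded, the rank may be replaced by the trace.
\item This dimension is \emph{optimal up to a universal constant} when $\eps\le10^{-3}$ and $J\ge(k/\eps)^{40}$. No argument based on the rank of the data matrix can reach the exponent $3/2$.
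\item For $k$-sparse NNMs, dimension $\mathcal{O}((k+\sqrt{k\ln J})/\eps)$ suffices (section~\ref{sec:sparse}). In the same range of parameters this is optimal up to a factor $\mathcal{O}(\sqrt{\ln(1/\eps)})$, and up to a constant if also $\ln J\ge k/\eps^2$.
\end{itemize}

The paper has three parts. Part~1 fixes the setting, describes the compression scheme and discusses earlier work (sections~\ref{sec:notation} to~\ref{sec:related}). Part~2 states and explains the optimal bounds (sections~\ref{sec:rank} and~\ref{sec:sparse}). Part~3 concludes (section~\ref{sec:conclusion}). All proofs are in the appendix.

%%%%%
\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. Users, items and outcomes are labeled by $u\in[U]$, $i\in[I]$ and $z\in[Z]$, where $Z\ge2$. The identity matrix is $\Id$. The operator, Frobenius and trace norms are $\|A\|$, $\|A\|_\Fr$ and $\|A\|_1$, and $|A|=(A^*A)^{1/2}$. Hermitian matrices form a Euclidean space with $\langle A,B\rangle=\tr(AB)$, and $A\le B$ means that $B-A$ is positive semidefinite (psd). A \emph{state} is a psd matrix of trace one, and an \emph{effect} is a matrix $0\le E\le\Id$. Standard basis vectors are denoted by $e_j$. The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

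%%%%%
\section{Preliminaries}

A \emph{quantum model} of dimension $D$ consists of states $\rho_u$ and effects $E_{iz}$ on $\CC^D$ with $\sum_zE_{iz}=\Id$. User $u$ gives item $i$ the rating $z$ with probability $\tr(\rho_uE_{iz})$. The \emph{size} of the model is $U+IZ$. An NNM is a quantum model in which all matrices are diagonal.

Each item $i$ has a distinguished \emph{default outcome} $z_i$. The model has \emph{item rank} at most $k$ if
\[
\rank(\Id-E_{iz_i})\le k\qquad\text{for all }i.
\]
An NNM with this property is called \emph{$k$-sparse}. For bounded $k$ and $Z$ these are the pseudo-low rank and pseudo-sparse models of~\cite{stark}.

An \emph{$\eps$-approximation} of a model is a quantum model $((\rho'_u)_u,(E'_{iz})_{iz})$ such that
\[
|\tr(\rho'_uE'_{iz})-\tr(\rho_uE_{iz})|\le\eps\qquad\text{for all }u,i,z.
\]
It may depend on the original model in an arbitrary way. For integers $J\ge3$ and $k\ge1$ and for $0<\eps\le1/2$, let $\drank(J,k,\eps)$ be the least $d$ such that every model of size at most $J$ and item rank at most $k$, of any dimension, has a $d$-dimensional $\eps$-approximation. Let $\dsparse(J,k,\eps)$ be the same quantity when only $k$-sparse NNMs have to be approximated. The approximations are quantum models in both cases.

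Our lower bounds assume
\begin{equation}\label{eq:range}
\eps\le10^{-3}\qquad\text{and}\qquad J\ge(k/\eps)^{40}.
\end{equation}
We have not optimized the two numbers in~\eqref{eq:range}.

%%%%%
\section{Compression into mixed states}\label{sec:scheme}

The scheme of~\cite{sh} conjugates every matrix by a single Gaussian matrix, so pure states remain pure. Algorithm~\ref{alg} instead mixes $r$ independent Gaussian images of each user. It then decodes each item by an isometry, which makes the new measurements valid without any rescaling.

\begin{algorithm}
\caption{Compression to dimension $d$ with mixing parameter $r$}\label{alg}
\begin{algorithmic}[1]
\State Draw $G_1,\dots,G_r\in\CC^{d\times D}$ with independent complex Gaussian entries of mean $0$ and variance $1/d$.
\State Replace each state $\rho$ by $\rho'=\Phi(\rho)/\tr\Phi(\rho)$, where $\Phi(\rho)=\frac1r\sum_aG_a\rho G_a^*$.
\State For an item $i$, let $S$ be the range of $\Id-E_{iz_i}$; we require $r\dim S\le d$. Define $T:S\otimes\CC^r\to\CC^d$ by $T(\psi\otimes e_a)=G_a\psi$. Write $T=W|T|$ with $W$ an isometry.
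\State Replace each effect $E$ supported on $S$ by $E'=W(E\otimes\Id_r)W^*$. This defines $E'_{iz}$ for $z\ne z_i$. Set $E'_{iz_i}=\Id-\sum_{z\neq z_i}E'_{iz}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:error}
Let $\dim S=k$ with $kr\le d$. Fix a state $\rho$ and an effect $E$ supported on $S$, and put $p=\tr(\rho E)$. Let $t\ge1$ and $\delta=2t/\sqrt{dr}$. With probability at least $1-4e^{-t^2/2}$,
\begin{equation}\label{eq:error}
|\tr(\rho'E')-p|\le\frac{3kr}{d}+4\delta\sqrt p+6\delta^2 .
\end{equation}
\end{lemma}

The first term in~\eqref{eq:error} is a bias: an item occupies a fraction $kr/d$ of the space and so accepts unrelated users. The other terms are fluctuations, which are governed by the product $dr$. Mixing therefore reduces the fluctuations at the price of a larger bias. The requirements $kr/d\lesssim\eps$ and $dr\gtrsim\eps^{-2}\ln J$ lead to $d^2\approx k\eps^{-3}\ln J$. Our lower bound shows that no other scheme does better.

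%%%%%
\section{Related work}\label{sec:related}

{\bf Compression of quantum models.} With the dependence on the rank made explicit, Theorem~3 of~\cite{sh} achieves error $\eps$ in dimension $\mathcal{O}(k^2\eps^{-2}(k+\ln(JD)))$. The same paper treats effects with exponentially decaying spectra. Its lower bound, found independently in~\cite{lww}, is at most the number of outcomes $Z$.

{\bf Identification and fingerprinting.} The idea that mixed states save a square root in the dimension is due to Winter~\cite{winter}. His identification codes embed a state at random and then take a partial trace, as step~2 of Algorithm~\ref{alg} does. Combined with~\cite{jl}, they give the order $\sqrt{\ln J}$ for pure users, $k=1$ and fixed $\eps$. Steps~3 and~4 are a version of the recovery map of Barnum and Knill~\cite{bk}. Mande and de Wolf~\cite{mw} studied the dependence on $\eps$ for the identity matrix, which is a $1$-sparse NNM. They achieve dimension $\mathcal{O}(\sqrt{\ln J}/\eps)$ and note that Alon's rank bound~\cite{alon} matches this up to a logarithmic factor in $1/\eps$. Their result might suggest that $1/\eps$ is the right dependence for all models of constant item rank. Theorem~\ref{thm:rank} shows that it is not.

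{\bf Dimension reduction for vectors.} Larsen and Nelson~\cite{ln} proved the optimality of the Johnson--Lindenstrauss lemma by counting configurations of normalized indicator vectors. We use the same vectors as a building block. Alon and Klartag~\cite{ak} determined the number of bits needed to store approximate inner products. Like these works, we bound the number of distinguishable rows by a covering argument. Our weighting by fourth roots of an average state is borrowed from the analysis of collision entropy~\cite{renner}. The new step is Lemma~\ref{lem:restrict}, which turns positivity and normalization into a gain of a factor $k/\eps$ in the bound on $d^2$.

%%%%%
\section{Optimal compression of quantum models}\label{sec:rank}

\begin{theorem}\label{thm:rank}
For all $J$, $k$ and $\eps$,
\[
\drank(J,k,\eps)\le C\Bigl(\frac k\eps+\frac{\sqrt{k\ln J}}{\eps^{3/2}}\Bigr),
\]
and Algorithm~\ref{alg} attains this bound with probability at least $1/2$. If~\eqref{eq:range} holds, then
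\[
\drank(J,k,\eps)\ge c\Bigl(\frac k\eps+\frac{\sqrt{k\ln J}}{\eps^{3/2}}\Bigr).
\]
The lower bound already holds for models with pure states and two-outcome projective measurements.
\end{theorem}

Theorem~\ref{thm:rank} quantifies the tradeoff between dimension and interpretability discussed in~\cite{stark}. States have Frobenius norm at most $1$, and effects of rank $k$ have Frobenius norm at most $\sqrt k$. By~\cite{jl}, the data therefore have an unconstrained $\eps$-approximate factorization of rank $\mathcal{O}(k\eps^{-2}\ln J)$. A $d$-dimensional quantum model is a factorization of rank at most $d^2$, and Theorem~\ref{thm:rank} forces $d^2\ge ck\eps^{-3}\ln J$. So positivity and normalization enlarge the representation space by a factor of order at least $1/\eps$. In particular, the lower bound cannot follow from a bound on the rank.

The upper bound is robust against long spectral tails.

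\begin{corollary}\label{cor:trace}
Suppose that a model of size at most $J$ satisfies $\tr(\Id-E_{iz_i})\le\tau$ for all $i$, where $\tau>0$. Then it has an $\eps$-approximation of the dimension given by the upper bound in Theorem~\ref{thm:rank} with $k=\lceil(Z-1)\tau\rceil$.
\end{corollary}

\subsection{The hard models}

Assume~\eqref{eq:range} and fix a prime $n$ with $J^{1/4}/2\le n\le J^{1/4}$. Then
\begin{equation}\label{eq:n}
n\ge(k/\eps)^9\qquad\text{and}\qquad\ln n\ge c\ln J .
\end{equation}
A \emph{gadget} consists of unit vectors $(\psi_w)_{w\in\Omega}$ and $(\varphi_x)_{x\in\FF_n}$ in a finite-dimensional space $H$, where $\Omega$ is finite. We put $p(w,x)=|\langle\varphi_x,\psi_w\rangle|^2$.

Let $M=\lceil1/\eps\rceil$. The \emph{replicated model} of the gadget lives on $\CC^M\otimes\CC^k\otimes H$ and is defined as follows.
\begin{itemize}
\item Its users are the triples $(g,l,w)\in[M]\times[k]\times\Omega$, with pure states $e_g\otimes e_l\otimes\psi_w$.
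\item Its items are the triples $(g,\alpha,\beta)\in[M]\times\FF_n^2$. The outcome `like' is the projector onto the span of the $k$ vectors $e_g\otimes e_l\otimes\varphi_{\alpha+\beta l}$, $l\in[k]$. The outcome `dislike' is the default.
\end{itemize}
Thus user $(g,l,w)$ likes item $(g',\alpha,\beta)$ with probability $p(w,\alpha+\beta l)$ if $g=g'$, and never otherwise. A \emph{submodel} keeps all items and some of the users.

The two kinds of copies serve different purposes. The $M$ groups make every item unpopular, and an unpopular effect is small in a suitably weighted Frobenius norm. The $k$ slots of a group must then share this small norm. The next lemma selects a copy of the gadget that receives no more than a constant times its share.

\begin{lemma}\label{lem:restrict}
Assume~\eqref{eq:range} and let $d\le\sqrt n$. Suppose that every submodel of size at most $J$ of the replicated model has a $d$-dimensional $\eps$-approximation. Then there are sets $\Omega'\subseteq\Omega$ and $A\subseteq\FF_n$ with $|\Omega'|\ge|\Omega|/8$ and $|A|\ge31n/32$, together with a state $\sigma$, psd matrices $(X_w)_{w\in\Omega'}$ and effects $(F_x)_{x\in\FF_n}$ on $\CC^d$, for which the following holds. Put
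\[
\rho_w=\sigma^{1/4}X_w\sigma^{1/4},\qquad \bar F=\frac1n\sum_xF_x,\qquad Y_x=\sigma^{1/4}(F_x-\bar F)\sigma^{1/4},\qquad R=32\sqrt{\eps/k}.
\]
Then
\begin{enumerate}
\item[(i)] each $\rho_w$ is a state, and $|\tr(\rho_wF_x)-p(w,x)|\le2\eps$ for $w\in\Omega'$ and $x\in\FF_n$;
\item[(ii)] $\tr X_w\le2\sqrt d$ for $w\in\Omega'$;
\item[(iii)] $\|Y_x\|_\Fr\le R$ for $x\in A$.
\end{enumerate}
\end{lemma}

By (ii), (iii) and a covering argument, the items in $A$ can tell apart at most $\exp(CdR\sqrt{\ln n}/\eps)$ users at precision $\eps$. On the other hand, interference produces a gadget with $\exp(c\eps^{-2}\ln n)$ distinguishable users. Comparing the two counts gives the exponent $3/2$.

%%%%%
\section{Optimal compression of NNMs}\label{sec:sparse}

Theorem~1 of~\cite{stark} compresses an NNM by treating it as a general quantum model. This is wasteful. For an NNM it is enough to control probabilities that equal zero, and for these the term $4\delta\sqrt p$ in~\eqref{eq:error} vanishes.

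\begin{theorem}\label{thm:sparse}
For all $J$, $k$ and $\eps$,
\[
\dsparse(J,k,\eps)\le\frac C\eps\bigl(k+\sqrt{k\ln J}\bigr).
\]
If~\eqref{eq:range} holds, then
\[
\dsparse(J,k,\eps)\ge\frac c\eps\Bigl(k+\sqrt{\frac{k\ln J}{\ln(1/\eps)}}\Bigr).
\]
If moreover $\ln J\ge k/\eps^2$, the factor $\ln(1/\eps)$ can be omitted, so that the two bounds match.
\end{theorem}

Under~\eqref{eq:range} and for $\ln J\ge k$, Theorems~\ref{thm:rank} and~\ref{thm:sparse} give $\drank\ge c\,\eps^{-1/2}\dsparse$. Low-rank quantum models are thus strictly harder to compress than sparse NNMs.

The case $k=1$ has a consequence for communication. Let $Q^1_\eps(\mathrm{EQ}_b)$ be the number of qubits Alice must send so that Bob can decide, with error at most $\eps$, whether their $b$-bit strings are equal. Messages may be mixed, and there is no shared randomness or entanglement. The bounds in~\cite{mw} differ by an additive term of order $\log\log(1/\eps)$. We remove this term when the error is not too small.

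\begin{corollary}\label{cor:eq}
If $\sqrt{2/b}\le\eps\le10^{-3}$, then $|Q^1_\eps(\mathrm{EQ}_b)-\log_2(\sqrt b/\eps)|\le C$.
\end{corollary}

%%%%%
\section{Conclusion}\label{sec:conclusion}

In the range~\eqref{eq:range}, the worst-case dimension needed to approximate a quantum model of item rank $k$ is now known up to a universal constant. It results from a balance between two effects. Mixed states carry more parameters than pure states, while the need to reject unrelated users limits how mixed they can be. Sparse NNMs need fewer parameters because they have no interference terms.

Three questions remain open. We have not determined $\drank$ for models smaller than those in~\eqref{eq:range}. For $k<\ln J<k/\eps^2$, our bounds on $\dsparse$ can differ by a factor of order $\sqrt{\ln(1/\eps)}$. Finally, we measured the error outcome by outcome, as in~\cite{stark,sh}. For items with many outcomes, the total variation distance may lead to a different answer.

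\appendix

%%%%%
\section{Known results used in the proofs}

Let $\gamma$ be a standard Gaussian vector in a finite-dimensional Euclidean space.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration}~\cite{blm}. If $f$ is $L$-Lipschitz, then $\mathbb{P}[|f(\gamma)-\EE f|>tL]\le2e^{-t^2/2}$ and $\operatorname{Var}f\le L^2$. Hence, for $f\ge0$ and $t\ge1$, we have $|f(\gamma)-(\EE f^2)^{1/2}|\le2tL$ with probability at least $1-2e^{-t^2/2}$.
\item[(F2)] \emph{Araki--Yamagami inequality}~\cite{ay}. For matrices of the same shape, $\||A|-|B|\|_\Fr\le\sqrt2\,\|A-B\|_\Fr$.
\item[(F3)] \emph{Sudakov's inequality}~\cite[section~3.3]{lt}. A bounded set $\mathcal{T}$ can be covered by at most $\exp(C\omega^2/\eta^2)$ balls of radius $\eta$, where $\omega=\EE\sup_{X\in\mathcal{T}}\langle\gamma,X\rangle$.
\item[(F4)] \emph{Dual Sudakov inequality}~\cite{pt}, \cite[section~3.3]{lt}. For a seminorm $N$, a Euclidean ball of radius $\eta$ can be covered by at most $\exp(C\eta^2(\EE N(\gamma))^2/\theta^2)$ sets of $N$-diameter at most $\theta$.
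\item[(F5)] \emph{Gaussian maxima}~\cite{vershynin}. In the space of hermitian $d\times d$ matrices, $\EE\|\gamma\|\le C\sqrt d$. For at most $n$ vectors $Y_x$ of norm at most $R$, $\EE\max_x|\langle\gamma,Y_x\rangle|\le CR\sqrt{\ln(2n)}$.
\item[(F6)] \emph{Alon's bound}~\cite{alon}. Let $m^{-1/2}\le\theta\le1/4$. A real $m\times m$ matrix with unit diagonal, whose other entries have modulus at most $\theta$, has rank at least $c\ln m/(\theta^2\ln(1/\theta))$.
\end{itemize}

%%%%%
\section{Proof of Lemma~\ref{lem:error}}

Let $P$ be the projector onto $S$ and put $\kappa=kr/d$. Define $V_a:\CC^D\to S\otimes\CC^r$ by $V_a\psi=P\psi\otimes e_a$. Then $G_aP=TV_a$, and so
\[
W^*G_a=|T|V_a+N_a,\qquad N_a:=W^*G_a(\Id-P).
\]
The matrices $G_a(\Id-P)$ are independent of $T$, and $W$ is almost surely determined by $T$. Hence the $N_a$, viewed as maps $S^\perp\to S\otimes\CC^r$, have independent complex Gaussian entries of variance $1/d$ and are independent of $T$. With $\hat E=E\otimes\Id_r$, the unnormalized probability is
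\begin{equation}\label{eq:q}
q:=\tr(\Phi(\rho)E')=\frac1r\sum_a\bigl\|\hat E^{1/2}(|T|V_a+N_a)\rho^{1/2}\bigr\|_\Fr^2 .
\end{equation}

\emph{The mean.} By unitary invariance, $\EE|T|=\mu\Id$ for some $\mu$. Since $T$ is a $d\times kr$ complex Gaussian matrix, $\EE T^*T=\Id$ and $\EE(T^*T-\Id)^2=\kappa\Id$. As $(y-1)^2\le(y^2-1)^2$ for $y\ge0$,
\[
0\le2(1-\mu)\Id=\EE(|T|-\Id)^2\le\kappa\Id .
\]
Put $\Delta_a=(|T|-\Id)V_a+N_a$. Then
\[
\EE\Delta_a=(\mu-1)V_a,\qquad \EE\Delta_a^*\Delta_a=2(1-\mu)P+\kappa(\Id-P)\le\kappa\Id.
\]
We expand~\eqref{eq:q} around $V_a$ and use $V_a^*\hat EV_a=E$. This gives
\[
\EE q=p-2(1-\mu)p+\frac1r\sum_a\EE\tr(\rho\,\Delta_a^*\hat E\Delta_a).
\]
The subtracted term and the last term both lie in $[0,\kappa]$. Therefore $|\EE q-p|\le\kappa$.

\emph{The fluctuations.} Let $\tilde q$ be the value of~\eqref{eq:q} at other arguments $(\tilde T,(\tilde N_a)_a)$. We have $\|\hat E\|\le1$, $\|\rho\|\le1$ and $\sum_aV_aV_a^*=\Id$. Moreover, $V_a$ vanishes on $S^\perp$ and $N_a$ vanishes on $S$. By the triangle inequality and (F2),
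\[
|\sqrt q-\sqrt{\tilde q}|^2\le\frac1r\Bigl(\bigl\||T|-|\tilde T|\bigr\|_\Fr^2+\sum_a\|N_a-\tilde N_a\|_\Fr^2\Bigr)
\le\frac2r\Bigl(\|T-\tilde T\|_\Fr^2+\sum_a\|N_a-\tilde N_a\|_\Fr^2\Bigr).
\]
Each real coordinate has variance $1/(2d)$, so $\sqrt q$ is a $(dr)^{-1/2}$-Lipschitz function of a standard Gaussian vector. The same is true of $\sqrt\nu$, where $\nu=\tr\Phi(\rho)=\frac1r\sum_a\|G_a\rho^{1/2}\|_\Fr^2$ has mean $1$. By (F1), with probability at least $1-4e^{-t^2/2}$,
\[
|\sqrt q-\sqrt{\EE q}|\le\delta\qquad\text{and}\qquad|\sqrt\nu-1|\le\delta .
\]
Put $p'=\tr(\rho'E')=q/\nu$. Since $p'\le1$, we get $|\sqrt{p'}-\sqrt q|=\sqrt{p'}\,|1-\sqrt\nu|\le\delta$. Hence $|\sqrt{p'}-\sqrt{\EE q}|\le2\delta$, and
\[
|p'-p|\le\kappa+4\delta\sqrt{p+\kappa}+4\delta^2\le3\kappa+4\delta\sqrt p+6\delta^2 .
\]
This proves the lemma.

%%%%%
\section{Proof of Lemma~\ref{lem:restrict}}

\emph{Step 1: one choice of effects serves half of the users.} The effects on $\CC^d$ form an operator norm ball of radius $1/2$ in a real space of dimension $d^2$. They therefore contain an $\eps$-net with at most $(2/\eps)^{d^2}$ elements. An \emph{assignment} chooses a net element as the `like' effect of each of the $Mn^2$ items. There are fewer than $2^{U_0}$ assignments, where
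\[
U_0=\lfloor Mn^2d^2\log_2(2/\eps)\rfloor+1.
\]
An assignment \emph{serves} a user if some state reproduces all probabilities of that user within $2\eps$.

By $d^2\le n$ and~\eqref{eq:n}, we have $U_0+2Mn^2\le8n^3/\eps^2\le n^4\le J$. So, by the hypothesis and rounding to the net, any $U_0$ users are served by a common assignment. If every assignment served at most half of the users, then $U_0$ independent uniform users would have a common assignment with probability less than one. Hence some assignment $(E_{g\alpha\beta})$ serves more than half of the users. Fix it, and fix a suitable state $\rho_u$ for each served user $u$.

\emph{Step 2: weighting by the average user.} Let $\sigma$ be the average of these states. Every $\rho_u$ is supported on the support of $\sigma$, and negative powers of $\sigma$ are taken there. Put $X_u=\sigma^{-1/4}\rho_u\sigma^{-1/4}$. The average of $\tr X_u$ equals $\tr\sigma^{1/2}\le\sqrt d$. Call a served user \emph{light} if $\tr X_u\le2\sqrt d$. By Markov's inequality, at least a quarter of all users are light.

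Group $g$ contains at most a fraction $2/M$ of the served users. Every other served user accepts $E_{g\alpha\beta}$ with probability at most $2\eps$. For $E=E_{g\alpha\beta}$, the Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:small}
\|\sigma^{1/4}E\sigma^{1/4}\|_\Fr^2=\tr(\sigma^{1/2}E\sigma^{1/2}E)\le\tr(\sigma E^2)\le\tr(\sigma E)\le2/M+2\eps\le4\eps .
\end{equation}

\emph{Step 3: the slots share the norm.} Fix $g$. Let $\bar F_g$ be the average of $E_{g\alpha\beta}$ over all $(\alpha,\beta)$, and let $F_{glx}$ be its average over the line $\alpha+\beta l=x$. Put $Y_{glx}=\sigma^{1/4}(F_{glx}-\bar F_g)\sigma^{1/4}$.

Consider the Euclidean space of functions from $\FF_n^2$ to hermitian matrices, with the uniform measure on $\FF_n^2$. Let $\mathcal{H}_l$ be the subspace of mean-zero functions that depend only on $\alpha+\beta l$. Since $k\le n$, the variables $\alpha+\beta l$, $l\in[k]$, are pairwise independent. So the spaces $\mathcal{H}_l$ are mutually orthogonal. The projection of $(\alpha,\beta)\mapsto\sigma^{1/4}E_{g\alpha\beta}\sigma^{1/4}$ onto $\mathcal{H}_l$ is $(\alpha,\beta)\mapsto Y_{g,l,\alpha+\beta l}$. Bessel's inequality and~\eqref{eq:small} yield
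\[
\sum_{l=1}^k\frac1n\sum_x\|Y_{glx}\|_\Fr^2\le4\eps .
\]

\emph{Step 4: choice of a slot.} Call $(g,l)$ \emph{good} if $\frac1n\sum_x\|Y_{glx}\|_\Fr^2\le32\eps/k$. At most an eighth of the pairs are not good. So the light users in good pairs make up at least an eighth of all users, and some good pair $(g,l)$ has at least $|\Omega|/8$ light users.

Let $\Omega'$ index these users, and set $X_w=X_{(g,l,w)}$ and $F_x=F_{glx}$. Then $\bar F=\bar F_g$, and (ii) holds. Every item that enters the average $F_x$ has target probability $p(w,x)$ for the user $(g,l,w)$, which gives (i). By Markov's inequality, at most $n/32$ values of $x$ have $\|Y_x\|_\Fr^2>1024\eps/k=R^2$. The remaining values form the set $A$ in (iii). This proves the lemma.

We record a consequence of (i). For $w\in\Omega'$ and $x\in\FF_n$,
\begin{equation}\label{eq:centered}
\Bigl|\langle X_w,Y_x\rangle-\Bigl(p(w,x)-\frac1n\sum_yp(w,y)\Bigr)\Bigr|\le4\eps .
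\end{equation}

%%%%%
\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\emph{Upper bound.} For a large constant $C_0$, run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
r=\Bigl\lceil\sqrt{\ln J/(k\eps)}\Bigr\rceil,\qquad d=\lceil C_0kr/\eps\rceil .
\end{equation}
This $d$ has the claimed order. It satisfies $kr/d\le\eps/C_0$ and $dr\ge C_0\eps^{-2}\ln J$. Apply Lemma~\ref{lem:error} with $t^2=12\ln J$ to each user and each of the effects $E_{iz}$ ($z\ne z_i$) and $\Id-E_{iz_i}$. The last effect controls the default outcome. There are at most $J^2$ such pairs, so all estimates hold with probability at least $1-4J^{-4}\ge1/2$. Since $\delta^2\le48\eps^2/C_0$, the right side of~\eqref{eq:error} is at most $\eps$ when $C_0$ is large.

\medskip
For the lower bound, assume~\eqref{eq:range}. Let $d$ be a dimension in which all submodels of size at most $J$ of the two replicated models below have $\eps$-approximations. This holds for $d=\drank(J,k,\eps)$. By~\eqref{eq:n},
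\[
k/\eps+\sqrt{k\ln J}/\eps^{3/2}\le Cn^{1/6}\sqrt{\ln n}\le C\sqrt n .
\]
We may therefore assume $d\le\sqrt n$ and apply Lemma~\ref{lem:restrict}.

\emph{The term $k/\eps$.} Take the \emph{identity gadget}, in which $\Omega=\FF_n$ and $\psi_x=\varphi_x=e_x$. The set $B=\Omega'\cap A$ has at least $n/16$ elements. For $w\in B$, (ii), (iii) and~\eqref{eq:centered} give
\begin{equation}\label{eq:diag}
\tfrac34\le1-\tfrac1n-4\eps\le\langle X_w,Y_w\rangle\le2R\sqrt d .
\end{equation}
Hence $dR^2\ge9/64$, that is, $d\ge ck/\eps$.

\emph{The term $\sqrt{k\ln J}/\eps^{3/2}$.} Put $s=\lfloor(32\eps)^{-2}\rfloor$. Then $s\ge c\eps^{-2}$, and $n\ge s^4$ by~\eqref{eq:n}. Let $\Omega$ consist of the $s$-element subsets of $\FF_n$. In a space with orthonormal basis $e_*,(e_x)_{x\in\FF_n}$, define
\[
\psi_w=\frac1{\sqrt2}\Bigl(e_*+\frac1{\sqrt s}\sum_{x\in w}e_x\Bigr),\qquad\varphi_x=\frac{e_*+e_x}{\sqrt2}.
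\]
Then $p(w,x)=1/4$ for $x\notin w$, while
\[
p(w,x)=\tfrac14(1+s^{-1/2})^2\ge\tfrac14+16\eps\qquad\text{for }x\in w.
\]
The average of $p(w,\cdot)$ does not depend on $w$. Define the seminorm $N(X)=\max_{x\in A}|\langle X,Y_x\rangle|$. By~\eqref{eq:centered},
\begin{equation}\label{eq:sep}
N(X_w-X_{w'})\ge8\eps\qquad\text{whenever }w,w'\in\Omega'\text{ and }w\cap A\ne w'\cap A .
\end{equation}
Let $K$ be the number of distinct sets $w\cap A$ with $w\in\Omega'$. We estimate $K$ from both sides.

A uniform $w\in\Omega$ has on average at most $s/32$ elements outside $A$. It has more than $s/2$ such elements with probability at most $1/16$. So at least $\binom ns/16$ members of $\Omega'$ have at most $s/2$ elements outside $A$. At most $n^{s/2}$ of these share a given intersection with $A$. Thus
\begin{equation}\label{eq:Klow}
K\ge\frac{(n/s)^s}{16\,n^{s/2}}\ge\frac{n^{s/4}}{16},\qquad\text{and so}\qquad\ln K\ge c\,\eps^{-2}\ln n .
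\end{equation}

In the other direction, (ii) and (F5) give
\[
\EE\max_{w\in\Omega'}\langle\gamma,X_w\rangle\le2\sqrt d\;\EE\|\gamma\|\le Cd .
\]
By (F3), the matrices $X_w$ are covered by $\exp(Cd^2/\eta^2)$ Frobenius balls of radius $\eta$, for any $\eta>0$. By (iii) and (F5), $\EE N(\gamma)\le CR\sqrt{\ln n}$. By (F4), each of these balls is covered by $\exp(C\eta^2R^2\eps^{-2}\ln n)$ sets of $N$-diameter at most $\eps$. By~\eqref{eq:sep}, the intersection $w\cap A$ is constant on each of these sets. The choice $\eta^2=d\eps/(R\sqrt{\ln n})$ gives
\begin{equation}\label{eq:Kup}
\ln K\le C\,dR\sqrt{\ln n}/\eps .
\end{equation}
Comparing~\eqref{eq:Klow} with~\eqref{eq:Kup}, we obtain
\[
d\ge\frac{c\sqrt{\ln n}}{\eps R}\ge\frac{c\sqrt{k\ln J}}{\eps^{3/2}} .
\]
Together with the first term, this proves the theorem.

%%%%%
\section{Proof of Corollary~\ref{cor:trace}}

Let $(E_z)_z$ be an extreme point of the compact convex set of $Z$-outcome measurements on $\CC^D$, with default outcome $z_0$. For $z\ne z_0$, the ranges of $E_z$ and $E_{z_0}$ intersect trivially. Otherwise, for a vector $v$ in both ranges, a small multiple of $vv^*$ could be moved between the two effects in either direction. Hence
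\[
\rank E_z\le\dim\ker E_{z_0}\le\tr(\Id-E_{z_0}),\qquad\text{so}\qquad\rank(\Id-E_{z_0})\le(Z-1)\tr(\Id-E_{z_0}).
\]

Every item is a mixture of extreme measurements. We only need to preserve its $UZ$ probabilities and the number $\tr(\Id-E_{iz_i})$. By Carath\'eodory's theorem, $UZ+2\le J^2$ components suffice for this. The weighted average of their item ranks is at most $k$.

Compress all components at once, with the parameters~\eqref{eq:params} and $t^2=12\ln J$. A component of item rank $k'$ with $k'r>d$ is replaced by an arbitrary measurement, whose error is at most $1<k'r/d$. The other components give at most $J^4$ pairs of a state and an effect. By Lemma~\ref{lem:error}, with probability at least $1-4J^{-2}>0$, every component of item rank $k'$ has error at most $3k'r/d+4\delta+6\delta^2$. Mixing the compressed components with the same weights gives error at most $3kr/d+4\delta+6\delta^2\le\eps$.

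%%%%%
\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\emph{Upper bound.} Let $S_i\subseteq[D]$ be the support of the diagonal of $\Id-E_{iz_i}$, and let $P_i$ be the corresponding projector. Coordinates outside all $S_i$ always produce the default outcome, so we may merge them and assume $D\le Ik+1$.

Run Algorithm~\ref{alg} on the basis states $e_je_j^*$, with
\[
r=\bigl\lceil\sqrt{\ln(kJ)/k}\bigr\rceil,\qquad d=\lceil C_0kr/\eps\rceil .
\]
Call the resulting states $\tau_j$. Since $\ln k\le k$, this $d$ has the claimed order. It satisfies $dr\ge C_0\ln(kJ)/\eps$.

For each $i$ and $j$, apply Lemma~\ref{lem:error} with $t^2=12\ln(kJ)$ to the state $e_je_j^*$ and the projector onto the coordinates $S_i\setminus\{j\}$. There are at most $kJ^2$ such pairs, and each has $p=0$. With positive probability, all the compressed probabilities are at most $3kr/d+6\delta^2\le\eps$.

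For an item $i$, consider the measurement formed by the compressed effects $(e_le_l^*)'$, $l\in S_i$, and the remainder $\Id-P_i'$. If $j\notin S_i$, then $\tau_j$ yields the remainder with probability at least $1-\eps$. If $j\in S_i$, then $\tau_j$ is supported on the range of $W$, so it never yields the remainder, and it yields $j$ with probability at least $1-\eps$. The measurement $(E'_{iz})_z$ is obtained from this one as follows: after outcome $l$ it answers $z$ with probability $(E_{iz})_{ll}$, and after the remainder it answers $z_i$. Hence $|\tr(\tau_jE'_{iz})-(E_{iz})_{jj}|\le\eps$ for all $i,j,z$. The states $\rho_u'=\sum_j(\rho_u)_{jj}\tau_j$ complete the $\eps$-approximation.

\medskip
\emph{Lower bound.} The replicated identity gadget is a $k$-sparse NNM. As in appendix~\ref{app:rank}, we may assume $d\le\sqrt n$ and apply Lemma~\ref{lem:restrict}. We obtain a set $B$ with $|B|\ge n/16$ on which~\eqref{eq:diag} holds. In particular $dR^2\ge9/64$ and $d\ge ck/\eps$.

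We first show that half of each state $\rho_w$, $w\in B$, has low rank. Put
\[
h=\lceil64dR^2\rceil\le Cd\eps/k .
\]
Write $X_w=H_w+L_w$, where $H_w$ keeps the $h$ largest eigenvalues of $X_w$, or all of them if $h\ge d$. Then $\|L_w\|\le\tr X_w/h$, so $\|L_w\|_\Fr\le\tr X_w/\sqrt h\le1/(4R)$. By~\eqref{eq:diag}, $\langle H_w,Y_w\rangle\ge1/2$. Since $F_w-\bar F\le\Id$, the matrix $\sigma^{1/4}H_w\sigma^{1/4}\le\rho_w$ has trace at least $1/2$. Its rank is at most $h$.

Let $m=\lceil256\eps h\rceil\le h$ and $\lambda=m/(2h)\ge128\eps$. Keep the $m$ largest eigenvalues of this matrix and normalize. This gives a state $\xi_w$ of rank at most $m$ with $\lambda\xi_w\le\rho_w$. By (i), distinct $w,x\in B$ satisfy
\begin{equation}\label{eq:heads}
\tr(\xi_wF_x)\le2\eps/\lambda,\qquad\tr\bigl(\xi_x(\Id-F_x)\bigr)\le2\eps/\lambda .
\end{equation}
As $2\eps/\lambda\le1/64$, it follows that $\|\xi_w-\xi_x\|_1\ge1$.

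Write $\xi_w=Q_wQ_w^*$ with $Q_w\in\CC^{d\times m}$ and $\|Q_w\|_\Fr=1$. We have $\|\xi_w-\xi_x\|_1\le2\|Q_w-Q_x\|_\Fr$, so the $Q_w$ are $\frac12$-separated unit vectors in a real space of dimension $2dm$. A comparison of volumes gives $|B|\le5^{2dm}$, and hence
\begin{equation}\label{eq:pack}
\ln J\le Cdm .
\end{equation}

If $m\ge2$, then $m\le512\eps h\le Cd\eps^2/k$. So~\eqref{eq:pack} gives $d\ge c\sqrt{k\ln J}/\eps$, which implies both claims.

Suppose that $m=1$. Then~\eqref{eq:pack} gives $d\ge c\ln J$. If $\ln J\ge k/\eps^2$, this is again at least $c\sqrt{k\ln J}/\eps$. For general $J$, write $\xi_w=v_wv_w^*$. By~\eqref{eq:heads} and $\lambda=1/(2h)$,
\[
|\langle v_w,v_x\rangle|\le\|F_xv_w\|+\|(\Id-F_x)v_x\|\le4\sqrt{\eps h}=:\theta .
\]
Here $\theta\le1/4$ because $m=1$, and $\theta\ge4\sqrt\eps\ge|B|^{-1/2}$ by~\eqref{eq:n}. The real part of the Gram matrix of the $v_w$ has rank at most $2d$. By (F6),
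\[
\ln J\le Cd\,\eps h\ln(1/\eps)\le C\,\frac{d^2\eps^2}{k}\ln(1/\eps).
\]
This proves the theorem.

%%%%%
\section{Proof of Corollary~\ref{cor:eq}}

Mande and de Wolf~\cite{mw} give a one-way protocol with at most $\log_2(\sqrt b/\eps)+3$ qubits. For the converse, put $J=2^b$ and $k=1$. Since $b\ge2/\eps^2$ and $\eps\le10^{-3}$, both~\eqref{eq:range} and $\ln J\ge1/\eps^2$ hold.

In the replicated identity gadget, user $(g,1,w)$ likes item $(g',\alpha,\beta)$ exactly when $(g,w)=(g',\alpha+\beta)$. This is Equality on $Mn\le2^b$ values. A protocol with $d$-dimensional messages is therefore a $d$-dimensional $\eps$-approximation of this model, and so of all its submodels. The lower bound in appendix~\ref{app:sparse} uses no other hypothesis, and it gives $d\ge c\sqrt b/\eps$.

\begin{thebibliography}{99}
\bibitem{stark} C.~J. Stark. Recommender systems inspired by the structure of quantum theory. arXiv:1601.06035, 2016.
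\bibitem{sh} C.~J. Stark and A.~W. Harrow. Compressibility of positive semidefinite factorizations and quantum models. \emph{IEEE Trans. Inf. Theory} 62, 2016. arXiv:1412.7437.
\bibitem{jl} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{ln} K.~G. Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. In \emph{Proc. FOCS}, 2017.
\bibitem{lww} T.~Lee, Z.~Wei and R.~de Wolf. Some upper and lower bounds on PSD-rank. \emph{Math. Program.} 162, 2017.
\bibitem{winter} A.~Winter. Quantum and classical message identification via quantum channels. \emph{Quantum Inf. Comput.} 4, 2004.
\bibitem{bk} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2002.
\bibitem{mw} N.~S. Mande and R.~de Wolf. Tight bounds for the randomized and quantum communication complexities of Equality with small error. arXiv:2107.11806, 2021.
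\bibitem{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem{ak} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{Proc. FOCS}, 2017.
\bibitem{renner} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ay} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Commun. Math. Phys.} 81, 1981.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{pt} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
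\end{thebibliography}

\end{document}
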